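# A Sharp Fano Inequality with Feedback for Sensor-Based Robot Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much reward a robot can gain from feedback when its sensor supplies limited information along open-loop trajectories. Majumdar, Mei and Pacelli bounded this reward by applying a generalized Fano inequality once per time-step. We replace their recursion with a dynamic program over the accumulated likelihood ratio. The new bound has the same inputs, is never larger, and is the best possible whenever those inputs are positive and depend only on time. We also find the exact horizon-free bound for five standard divergences. For mutual information it implies $p\le e^\gamma(q+c)$, where $p$ and $q$ are the best closed-loop and open-loop success probabilities, $c$ is the total open-loop information, and $\gamma$ is Euler's constant. The factor $e^\gamma$ is optimal. Examples show that the earlier recursion can overestimate the gain from feedback by a factor of order $\sqrt T$ over a horizon $T$.

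## I. Introduction

How well can a robot perform with a given sensor, however good its controller? Majumdar, Mei and Pacelli [1] showed that an upper bound can be computed from open-loop rollouts alone. For each fixed action sequence, one records the expected rewards and the information that each observation carries about the state. Their *task-relevant information potential* (TRIP) turns these records into a limit on every feedback policy.

Consider, however, a drone that takes many poor measurements in fog. The TRIP recursion credits each measurement with the largest benefit it could have alone, and these benefits add up. Weak evidence actually accumulates like a random walk, so the recursion can become vacuous while the drone still knows almost nothing. The repair is not simply to sum the information and apply Fano's inequality once, because feedback can steer the robot to informative states that open-loop rollouts rarely visit. We determine the exact worst case of this effect.

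**Statement of contributions.** We strengthen the multi-step bound [1, Theorem 2] in three ways.

1. For every $f$-divergence and every input, we give a bound that is at most the TRIP bound (Theorem 1).
2. For positive time-indexed inputs, we prove that this bound is optimal at every horizon (Theorem 2).
3. We compute the optimal bound in terms of total open-loop reward and information for a class containing the KL, negative log, Pearson, Jensen–Shannon and Hellinger divergences (Theorem 3). The extremal problems are obstacle avoidance tasks.

We also give problems on which our bound is nearly exact, while the TRIP bound for every $f$ and the later Gibbs bound [2] are essentially trivial.

### A. Related Work

**Limits for sensor-based control.** The closest work is [1], whose device of substituting state-independent observations we also use. Pacelli and Theodorou [2] apply the Gibbs variational principle to whole trajectories, allowing unbounded costs and continuous actions. They need a bound on the information collected in *closed loop*, either by all policies or by all policies of low cost. We need only open-loop information. Neither bound dominates the other in general.

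**Fano's inequality with interaction.** Generalized Fano inequalities [3, 4] have been extended to interactive problems in [5, 6], where the input is a divergence that depends on the algorithm. Xu [7] controls such quantities through Bellman recursions for the underlying decision problem. Our recursion uses only the open-loop records.

**Divergences of sequential experiments.** For the negative log divergence, the upper bound in Theorem 3 reduces to a standard consequence of the KL chain rule [8]. Hellinger comparisons that lose constant factors appear in [9, 10]. These tools can also give the order $\sqrt T$ saving in Section VII-A. Our contribution is the exact bound, its domination of [1], and the matching control problems.

**Techniques.** We use Burkholder's method of proving sharp martingale inequalities with a special function [11], together with concave envelopes as in Bayesian persuasion [12]. The extremal sensors resemble the Poisson signals that arise in dynamic information acquisition [13].

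## II. Problem Formulation

### A. Notation

We write $x_{i:j}=(x_i,\dots,x_j)$ and $[x]_+=\max\{x,0\}$. Logarithms are natural, and $0\cdot\infty=0$. A *plan* is a fixed action sequence $h=a_{0:t-1}$ of length $|h|=t$. Its extension by an action $a$ is $ha$, and $\emptyset$ is the empty plan. The symbol $\mathbb E_h$ denotes expectation when $h$ is executed open loop.

### B. Problem Statement

States $s_t$ and observations $o_t$ lie in standard Borel spaces, and actions lie in a finite set $\mathcal A$. Starting from $s_0\sim p_0$, the system evolves by
$$o_t\sim\sigma_t(\cdot|s_t),\qquad a_t=\pi_t(o_{0:t}),\qquad s_{t+1}\sim p_{t+1}(\cdot|s_t,a_t).$$
The optimal reward over measurable policies is
$$R^\star=\sup_\pi\ \mathbb E\sum_{t=0}^{T-1}r_t(s_t,a_t).$$
A problem is *finite* if its state and observation spaces are also finite.

**Assumption 1 (Bounded rewards).** We have $0\le r_t\le m_t$ for constants $m_t$ with $m_{T-1}>0$. Put $M_t=\sum_{k=t}^{T-1}m_k$ and $M=M_0$.

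The setting of [1] is $m_t\equiv1$. A *terminal-reward* problem has $m=(0,\dots,0,1)$.

**Definition 1 (Open-loop table).** A *table* consists of finite numbers $I(h)\ge0$ and $\rho(ha)\ge0$, for $|h|<T$ and $a\in\mathcal A$. A problem *conforms* to the table if, for all such $h,a$ and $t=|h|$,
$$\mathbb I_f(o_t;s_t\,|\,h)\le I(h),\qquad \mathbb E_h[r_t(s_t,a)]\le\rho(ha),$$
where $\mathbb I_f$ is defined below. The table is *time-indexed* if $I(h)=I_{|h|}$ and $\rho(ha)=\rho_{|h|}$.

**Goal:** Bound $R^\star$ as tightly as possible using only a table.

## III. Background

### A. $f$-Divergence and $f$-Informativity

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Subtracting a supporting line at 1 leaves the divergence unchanged, so we assume $f\ge0$. Let $F(u,v)=vf(u/v)$, extended to $u=0$ or $v=0$ by limits, with $F(0,0)=0$. If $\sigma,\nu$ have densities $u,v$ with respect to a common measure, then $\mathbb D_f(\sigma\|\nu)=\int F(u,v)$. The $f$-informativity [14] under a plan $h$ is
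$$\mathbb I_f(o_t;s_t\,|\,h)=\inf_\nu\ \mathbb E_h\,\mathbb D_f\big(\sigma_t(\cdot|s_t)\,\|\,\nu\big).$$
For the KL divergence this is the mutual information.

### B. The $f$-Inverse and the TRIP Bound

Let $d_f(p\|q)=F(p,q)+F(1-p,1-q)$. This function is jointly convex and lower semicontinuous. For any $[0,1]$-valued $Z$, data processing [4] gives
$$d_f(\mathbb E_PZ\,\|\,\mathbb E_QZ)\le\mathbb D_f(P\|Q).\tag{1}$$

The *$f$-inverse* is $\mathbb D_f^{-1}(q|c)=\max\{p\in[0,1]:d_f(p\|q)\le c\}$. It is upper semicontinuous and nondecreasing in $c$. It is also nondecreasing in $q$, since convexity gives $d_f(p\|q')\le d_f(p\|q)$ for $q\le q'\le p$.

Set $\bar R(h)=0$ for $|h|=T$, and for $|h|=t<T$ set
$$\bar R(h)=M_t\,\mathbb D_f^{-1}\Big(\min\Big\{1,\ \max_a\frac{\rho(ha)+\bar R(ha)}{M_t}\Big\}\ \Big|\ I(h)\Big).\tag{2}$$
The *TRIP bound* is $\bar R_f=\bar R(\emptyset)$. For $m_t\equiv1$, the inequality $R^\star\le\bar R_f$ is Theorem 2 of [1].

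## IV. Performance Bound for a Single Step

Recursion (2) passes one number from each step to the preceding one. We will pass a function of a weight $l>0$, which represents the likelihood ratio accumulated so far between the true sensor and a state-independent one.

**Definition 2 (Sensing operator).** Let $G:(0,\infty)\to\mathbb R$ satisfy $|G(y)-Ky|\le\kappa$ for some $K,\kappa\ge0$. For $\mu\ge0$, define
$$\mathcal T_\mu G(l)=\inf_{z\in\mathbb R}\ \sup_{x>0}\ \{G(lx)-\mu f(x)-z(x-1)\}.$$

Taking $x=1$ for a lower bound and $z=Kl$ for an upper bound shows that $|\mathcal T_\mu G(l)-Kl|\le\kappa$. Moreover, $\mathcal T_\mu G(l)$ is the concave envelope of $x\mapsto G(lx)-\mu f(x)$ at the interior point $x=1$. Hence
$$\mathcal T_\mu G(l)=\sup_X\ \mathbb E[G(lX)-\mu f(X)],\tag{3}$$
where $X$ ranges over positive, finitely supported random variables of mean one.

**Proposition 1 (Single-step bound).** Let $G$ be as in Definition 2. Let $\phi(o)\in[0,K]$ and $b(o)\in(-\infty,\infty]$ be measurable, with $y\phi(o)-b(o)\le G(y)$ for all $y>0$ and all $o$. Then for all distributions $\sigma,\nu$ and all $l>0$,
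$$l\,\mathbb E_\sigma\phi-\mathbb E_\nu b-\mu\,\mathbb D_f(\sigma\|\nu)\le\mathcal T_\mu G(l).$$

*Proof.* See the Appendix, which contains all full proofs. ∎

## V. Performance Bounds for Multi-Step Problems

### A. The Optimal Recursion

Assign nonnegative *prices* $\mu_h$ and $\lambda_{ha}$ to the entries of the table.

> **Algorithm 1 (Multi-step bound).**
>
> 1. Set $V_h\equiv0$ for $|h|=T$.
> 2. For $t=T-1,\dots,0$ and each plan $h$ of length $t$, set
> $$G_h(l)=\max_a\big\{m_t[l-\lambda_{ha}]_++\lambda_{ha}\rho(ha)+V_{ha}(l)\big\},$$
> $$V_h(l)=\mu_hI(h)+\mathcal T_{\mu_h}G_h(l).$$
> 3. Return $V_\emptyset(1)$.

By induction, $G_h(l)-M_tl$ and $V_h(l)-M_tl$ are bounded, so the algorithm is well defined. Let $B_f$ be the infimum of its output over all prices.

**Theorem 1 (Multi-step performance bound).** For every $f$, every table and every conforming problem,
$$R^\star\le B_f\le\bar R_f.$$

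The first inequality follows by iterating Proposition 1. For the second, we express $B_f$ as an optimization over martingales and show that (2) relaxes it.

**Theorem 2 (Optimality).** Fix $f$, $T$, the constants $m_t$, and a time-indexed table with positive entries. Then $B_f$ does not depend on $\mathcal A$. It equals the supremum of $R^\star$ over all finite conforming problems, with action sets of any size.

Thus no valid bound that depends only on these data is smaller than $B_f$.

### B. The Sharp Fano Inequality with Feedback

We now summarize a table by two numbers $q\in(0,1)$ and $c\ge0$ such that
$$\sum_{t=0}^{T-1}\rho(a_{0:t})\le Mq,\qquad\sum_{t=0}^{T-1}I(a_{0:t-1})\le c\qquad\text{for every }a_{0:T-1}.\tag{4}$$

**Assumption 2.** The function $f$ is $C^2$, and $\omega(x)=x^2f''(x)$ is positive and nondecreasing.

With $f(0)=f(0^+)$, define for $w\ge0$
$$\psi(w)=\max_{x\ge0}\{w(1-x)-f(x)\},$$
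and let $\xi(w)$ be the maximizer. It solves $f'(\xi)=-w$ when that equation has a solution, and is zero otherwise. So $\xi$ is continuous and nonincreasing, with $\xi(0)=1$ and $\xi(\infty)=0$, and $\psi'=1-\xi$.

Five of the seven divergences used in [1] satisfy Assumption 2:

| Divergence | $f(x)$ | $\omega(x)$ | $\xi(w)$ |
|---|---|---|---|
| KL | $x\log x-x+1$ | $x$ | $e^{-w}$ |
| Negative log | $x-1-\log x$ | $1$ | $(1+w)^{-1}$ |
| Pearson $\chi^2$ | $(x-1)^2$ | $2x^2$ | $[1-w/2]_+$ |
| Jensen–Shannon | $x\log x-(x+1)\log\frac{x+1}2$ | $x/(x+1)$ | $(2e^w-1)^{-1}$ |
| Squared Hellinger | $(\sqrt x-1)^2$ | $\sqrt x/2$ | $(1+w)^{-2}$ |

**Definition 3 (Feedback $f$-inverse).** For $\theta\ge0$ let
$$c(\theta)=\int_q^1f\big(\xi(\theta/u)\big)\,du,\qquad p(\theta)=\exp\Big(-\int_q^1\xi(\theta/u)\frac{du}u\Big).$$
Define $\Phi_f(q|c)=\sup\{p(\theta):\theta\ge0,\ c(\theta)\le c\}$.

Both functions of $\theta$ are continuous and nondecreasing, with $c(0)=0$, $p(0)=q$ and $p(\infty)=1$.

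The key step is to find a function that sensing cannot increase. Let
$$\ell(w)=\exp\int_0^w\frac{1-\xi(v)}v\,dv.$$
The integrand is positive, bounded near zero, and asymptotic to $1/v$ at infinity. Hence $\ell$ is an increasing bijection from $[0,\infty)$ to $[1,\infty)$. Define $U=0$ on $(0,1]$ and $U(\ell(w))=\psi(w)$.

**Proposition 2 (Invariant function).** Under Assumption 2, $U$ is nonnegative, convex and $C^1$, with $U'(\ell(w))=w/\ell(w)$. For all $l,y>0$,
$$U(y)-U(l)-U'(l)(y-l)\le f(y/l).\tag{5}$$

**Theorem 3 (Sharp Fano inequality with feedback).** Let $f$ satisfy Assumption 2.

(i) At every horizon, a problem conforming to a table that satisfies (4) has
$$R^\star\le B_f\le M\,\Phi_f(q|c).$$

(ii) For $c>0$, the supremum of $R^\star/M$ over such problems, with arbitrary horizon, equals $\Phi_f(q|c)$. This remains true within the finite terminal-reward problems, and within the finite problems with $m_t\equiv1$.

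**Corollary 1 (Mutual information).** Let $E_1(x)=\int_x^\infty e^{-v}\,dv/v$. For the KL divergence and $\theta>0$,
$$c(\theta)=1-e^{-\theta}-q(1-e^{-\theta/q}),\qquad p(\theta)=e^{E_1(\theta/q)-E_1(\theta)}.\tag{6}$$
Under (4),
$$\frac{R^\star}M\le\frac{B_{\rm KL}}M\le\min\Big\{e^\gamma(q+c),\ \ q\exp\sqrt{2c(1-q)/q}\Big\}.\tag{7}$$
The constant $e^\gamma=1.781\ldots$ cannot be reduced, even in the bound on $R^\star$.

By (6), $\Phi_{\rm KL}(q|c)<1$ exactly when $c<1-q$. So one nat of open-loop information can permit almost certain success, however small $q$ is. A single-step problem needs about $\log(1/q)$ nats for this.

## VI. Numerical Implementation

**Choosing prices.** Every choice of prices gives a valid bound, and by (10) below the output is convex in the prices. For a positive time-indexed table, Theorem 2 lets us run Algorithm 1 with one action. This requires $2T$ prices and $T$ updates of a function of one variable. Theorem 3 requires only the two open-loop maxima in (4) and a bisection in $\theta$.

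**Treating rewards separately.** Suppose that under every plan, $\mathbb E\,r_t\le m_tq_t$ with $q_t\in(0,1)$, and the informativities through time $t$ sum to at most $c_t$. Applying Theorem 3 to each reward alone gives
$$R^\star\le\sum_t m_t\,\Phi_f(q_t|c_t).\tag{8}$$

**Continuous actions.** The proof of $R^\star\le M\Phi_f(q|c)$ uses constant prices and a pointwise induction. After replacing maxima by suprema, it applies to any standard Borel action space, provided the table and the reference distributions $\nu_h$ can be chosen measurably in $h$. For mutual information, the exact table and the marginal laws of the observations have this property.

**Unbounded costs.** Let $J\ge0$ be a trajectory cost, and let $q(j)$ be the supremum over plans of $\Pr(J\le j)$. Storing the trajectory in the state makes $\mathbf 1\{J\le j\}$ a terminal reward without changing any informativity. Every policy therefore satisfies
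$$\mathbb EJ\ge\int_0^\infty\big(1-\Phi_f(q(j)|c)\big)\,dj,$$
where $\Phi_f(1|c)=1$ and $\Phi_f(0|c)=\inf_{q>0}\Phi_f(q|c)$.

## VII. Examples

### A. Locating a Target with a Weak Sensor

A stationary target is on the left or the right with equal probability. At each step, the sensor reports the correct side with probability $\frac12+\delta$, where $0<\delta<\frac12$. The robot then earns reward 1 if it points to the correct side. We use $m_t\equiv1$ and the exact table.

**Proposition 3.** For every $f$,
$$\bar R_f\ge T-\frac12\sum_{j=1}^T(1-2\delta)^j\ge T-\frac1{4\delta}.$$
With the per-step mutual information $I=2\delta^2+O(\delta^4)$, which is at most $4\delta^2$,
$$B_{\rm KL}\le\frac12\sum_{j=1}^Te^{\sqrt{2jI}}.$$

**Results.** The open-loop reward is $T/2$. To first order as $\delta\to0$, the TRIP bound exceeds it by at least $\delta\sum_j j$, and ours by at most $\delta\sum_j\sqrt j$. The ratio exceeds 1 for every $T\ge2$ and is asymptotic to $\frac34\sqrt T$.

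For $T=10^4$ and $\delta=10^{-3}$, the open-loop reward is 5000. The TRIP bound is at least 9750 for every $f$, whereas $B_{\rm KL}\le5720$.

### B. Obstacle Avoidance in a Corridor

A corridor has $n$ lanes and $N$ rows. Each row has an obstacle in an independent, uniformly random lane. The state records the current obstacle and whether the robot has crashed. At time $t<N$, the robot chooses a lane and crashes permanently if that lane is blocked.

Before a crash, the sensor names the blocked lane with probability $x_t/n$, where $x_t\in[0,1]$. Otherwise it names a uniformly random free lane. After a crash, and at all times $t\ge N$, its output is uniform. The robot earns reward 1 at time $N$ if it has survived.

**Results.** These problems approach the bound in Theorem 3, as shown in the Appendix. The extremal sensor becomes more accurate deeper in the corridor, where few open-loop rollouts survive.

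### C. Comparison with the Gibbs Bound

Let $J=T-\sum_tr_t$, and let $\bar I$ bound the sum of the mutual informations between $s_t$ and $o_t$ under every feedback policy. Written for a general sensor, the bound of [2, Theorem 1] is
$$T-R^\star\ge\sup_{\beta>0}\frac1\beta\Big(\min_{|h|=T}\big[-\log\mathbb E_he^{-\beta J}\big]-\bar I\Big).\tag{9}$$

**Proposition 4.** For every $\varepsilon>0$, there is a finite problem with $m_t\equiv1$ whose exact tables satisfy
$$T/2\le R^\star\le B_{\rm KL}\le(1/2+\varepsilon)T,\qquad\bar R_f\ge(1-\varepsilon)T\ \text{ for every }f.$$
For this problem the right side of (9) is at most zero, even if $\bar I$ is only required to cover optimal policies.

## VIII. Discussion and Conclusions

Tracking the accumulated likelihood ratio tightens the multi-step bound of [1] without requiring new inputs. For positive time-indexed tables, no further improvement from the same data is possible. Under Assumption 2, the same holds for the totals in (4).

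**Challenges and future work.** For tables that vary with the plan, we prove domination of the TRIP bound but not optimality, and Algorithm 1 still enumerates plans. Total variation and Neyman $\chi^2$ are covered by Theorems 1 and 2, but not by the formula in Theorem 3. Finally, Corollary 1 shows that total open-loop mutual information certifies nothing beyond one nat. Stronger sensors require per-step tables, another divergence, or closed-loop information as in [2].

## Appendix: Proofs

### Proof of Proposition 1

Letting $y\downarrow0$ in the hypothesis gives $b\ge-\kappa$. Also $y\phi-\kappa\le Ky-\kappa\le G(y)$. So replacing $b$ by $\min\{b,\kappa\}$ preserves the hypothesis and can only increase the left side of the conclusion. We may therefore assume that $b$ is bounded.

Fix $z$ for which $S=\sup_{x>0}\{G(lx)-\mu f(x)-z(x-1)\}$ is finite. For $u,v>0$, take $x=u/v$, apply the hypothesis at $y=lx$, and multiply by $v$:
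$$lu\,\phi(o)-v\,b(o)-\mu F(u,v)\le Sv+z(u-v).$$
By taking limits, this holds for all $u,v\ge0$. Substitute the densities of $\sigma$ and $\nu$ and integrate. The right side integrates to $S$, and taking the infimum over $z$ completes the proof. ∎

### Proof of Theorem 1

**Step 1: validity.** Fix prices, a policy and $\varepsilon>0$. For each plan $h$ of length $t<T$, choose $\nu_h$ such that $D_h(s)=\mathbb D_f(\sigma_t(\cdot|s)\|\nu_h)$ satisfies $\mathbb E_hD_h(s_t)\le I(h)+\varepsilon$.

Write $h_t=a_{0:t-1}$. The *blind system* has the same dynamics and policy as the true system, but draws $o_t$ from $\nu_{h_t}$. Define the charge
$$\chi_t=\lambda_{h_{t+1}}\big(r_t(s_t,a_t)-\rho(h_{t+1})\big)+\mu_{h_t}\big(D_{h_t}(s_t)-I(h_t)\big),$$
which is bounded below.

Starting from state $s_t=s$ and history $o_{0:t-1}$, let $P_t$ be the expected reward-to-go in the true system. Let $Q_t$ be the expectation of $\sum_{k\ge t}\chi_k$ in the blind system. We claim that, for every state and history,
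$$lP_t-Q_t\le V_{h_t}(l)\qquad\text{for all }l>0.$$

This is trivial for $t=T$. Assume it at $t+1$, and fix $s$, $o_{0:t-1}$ and $h=h_t$. For each possible next observation $o$, let $a=\pi_t(o_{0:t-1},o)$ and put
$$\phi(o)=r_t(s,a)+\mathbb EP_{t+1},\qquad b(o)=\lambda_{ha}\big(r_t(s,a)-\rho(ha)\big)+\mathbb EQ_{t+1},$$
with expectations over $s_{t+1}\sim p_{t+1}(\cdot|s,a)$. Then $0\le\phi\le M_t$, and the induction hypothesis gives
$$y\phi(o)-b(o)\le(y-\lambda_{ha})r_t(s,a)+\lambda_{ha}\rho(ha)+V_{ha}(y)\le G_h(y).$$
Since $P_t=\mathbb E_{\sigma_t(\cdot|s)}\phi$ and $Q_t=\mathbb E_{\nu_h}b+\mu_h(D_h(s)-I(h))$, Proposition 1 proves the claim.

In the blind system, the observations are generated without reference to the states. Conditional on all observations, the states therefore follow the open-loop law of the resulting plan. Conformity gives $\mathbb E\chi_t\le\varepsilon\max_h\mu_h$. The claim at $t=0$ and $l=1$ now yields
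$$\mathbb EP_0\le V_\emptyset(1)+T\varepsilon\max_h\mu_h.$$
Letting $\varepsilon\downarrow0$ and optimizing over policies and prices gives $R^\star\le B_f$.

**Step 2: a martingale formula.** A *scheme* consists of a finite probability space, a filtration $(\mathcal F_t)_{t=-1}^{T-1}$ with $\mathcal F_{-1}$ trivial, and $\mathcal F_t$-measurable variables
$$X_t>0,\qquad A_t\in\mathcal A,\qquad Y_t\in[0,m_t],\qquad\text{with }\mathbb E[X_t|\mathcal F_{t-1}]=1.$$
Put $L_t=X_0\cdots X_t$. The *value* of the scheme is $\sum_t\mathbb E[L_tY_t]$. Its *excesses*, for $|h|=t$, are
$$e_h=\mathbb E\big[(f(X_t)-I(h))\mathbf 1\{A_{0:t-1}=h\}\big],\qquad e'_{ha}=\mathbb E\big[(Y_t-\rho(ha))\mathbf 1\{A_{0:t}=ha\}\big].$$
A scheme is *feasible* if no excess is positive. Let $W$ be the supremum of the values of feasible schemes.

For any prices,
$$V_\emptyset(1)=\sup_{\text{schemes}}\Big\{\text{value}-\sum_h\mu_he_h-\sum_{h,a}\lambda_{ha}e'_{ha}\Big\}.\tag{10}$$
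To see this, condition on an atom of $\mathcal F_{t-1}$ with $A_{0:t-1}=h$ and $L_{t-1}=l$, where $L_{-1}=1$. We show by backward induction that the supremum of the remaining terms is $V_h(l)$. Once $X_t$ is drawn, optimizing $A_t$, $Y_t$ and the continuation gives $G_h(lX_t)-\mu_h(f(X_t)-I(h))$. Optimizing the law of $X_t$ then gives $V_h(l)$ by (3). Only finitely many near-optimal continuations are joined at each step, so the resulting space is finite.

Two schemes can be mixed by tossing a coin that is revealed in $\mathcal F_0$. Thus the attainable vectors of value and excesses form a convex set in a finite-dimensional space. Values are at most $M$.

If all table entries are positive, the scheme with $X_t=1$, $Y_t=0$ and independent uniform actions has all excesses negative. Strong duality under Slater's condition [15, §5.3.2] and (10) then give
$$B_f=W\qquad\text{for tables with positive entries.}\tag{11}$$

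**Step 3: comparison with (2).** We prove $W\le\bar R_f$ by induction on the horizon, with both sides zero at horizon zero. Take a feasible scheme and put $Z=M^{-1}\sum_tY_t$. Both $L_{T-1}$ and $L_{T-1}/X_0$ are probability densities. Call the corresponding measures $P$ and $Q$. The value of the scheme is $M\,\mathbb E_PZ$, and
$$\mathbb D_f(P\|Q)=\mathbb E\big[(L_{T-1}/X_0)f(X_0)\big]=\mathbb Ef(X_0)\le I(\emptyset).$$

Conditional on an event $\{A_0=a\}$ of positive probability, the variables from time 1 onward form a feasible scheme for the part of the table following $a$. By feasibility at time 0 and the induction hypothesis,
$$M\,\mathbb E_QZ=\mathbb E\Big[Y_0+\sum_{t\ge1}X_1\cdots X_tY_t\Big]\le\max_a\{\rho(a)+\bar R(a)\}.$$
Now (1) and the monotonicity of the $f$-inverse give $M\,\mathbb E_PZ\le\bar R_f$.

By (11), this proves $B_f\le\bar R_f$ for positive tables. For a general table, add $\varepsilon$ to every entry. This cannot decrease $B_f$. As $\varepsilon\downarrow0$, the perturbed TRIP bound decreases to $\bar R_f$, because the $f$-inverse is monotone and upper semicontinuous. ∎

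### Proof of Theorem 2

Summing the excesses at each time shows that a feasible scheme satisfies
$$\mathbb Ef(X_t)\le I_t,\qquad\mathbb EY_t\le\rho_t.\tag{12}$$
Conversely, a scheme satisfying (12) becomes feasible when its actions are made constant. By (11), $B_f$ is therefore the supremum of the values subject to (12), whatever the action set. Given Theorem 1, it remains to realize these values by control problems.

Take a scheme satisfying (12), and discard its null atoms. Mixing it with the scheme $X_t=1$, $Y_t=0$ makes (12) strict, at an arbitrarily small loss of value.

Let $P$ be the measure with density $L_{T-1}$. Hold $P$ and the $Y_t$ fixed, and perturb the one-step conditional probabilities of the underlying measure to positive rationals. Redefine $X_t$ as the ratio of the one-step probabilities of $P$ to the perturbed ones. The value $\mathbb E_P\sum_tY_t$ is unchanged, and (12) survives a small perturbation by continuity.

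Let $n$ be a common denominator, and split each branch into branches of conditional probability $1/n$. Then $X_t$ and $Y_t$ are functions of $\zeta_{0:t}$, where $\zeta_0,\zeta_1,\dots$ are independent and uniform on $\mathbb Z_n$.

Define a problem with observations and actions in $\mathbb Z_n$. Its state is $s_t=(\zeta_{0:t-1},k_t)$, where $k_t$ is a fresh uniform element of $\mathbb Z_n$. The sensor, dynamics and reward are
$$\sigma_t(o|s_t)=\frac{X_t(\zeta_{0:t-1},o-k_t)}n,\qquad\zeta_t=a_t-k_t,\qquad r_t(s_t,a_t)=Y_t(\zeta_{0:t-1},a_t-k_t).$$

Under any plan, the $\zeta_t$ are independent and uniform. The expected reward at time $t$ is thus $\mathbb EY_t$, and the uniform reference distribution bounds the informativity by $\mathbb Ef(X_t)$. So the problem conforms to the table.

Under the policy $a_t=o_t$, the conditional law of $\zeta_t$ is $X_t(\zeta_{0:t-1},\cdot)/n$. This policy earns exactly $\sum_t\mathbb E[L_tY_t]$. ∎

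### Proof of Proposition 2

Let $g(x)=xf'(x)/(x-1)$, with $g(1)=f''(1)$. In $f'(x)=\int_1^x\omega(y)y^{-2}\,dy$, substitute $1/y=1-\tau+\tau/x$ to obtain
$$g(x)=\int_0^1\omega\Big(\frac1{1-\tau+\tau/x}\Big)\,d\tau.$$
Hence $g$ is positive and nondecreasing, and $g(x)\ge\omega(x)$ for $x\le1$.

Using $\psi'=1-\xi$ and $\ell'=\ell(1-\xi)/w$, we get for $w>0$
$$U'(\ell(w))=\frac w{\ell(w)},\qquad\ell(w)^2\,U''(\ell(w))=\frac{w\,\xi(w)}{1-\xi(w)}.\tag{13}$$
Thus $U'$ is continuous at 1, and $U$ is convex and nonnegative.

The last expression in (13) is zero if $\xi(w)=0$, and equals $g(\xi(w))$ otherwise. In the latter case, the substitution $v=-f'(x)$ gives
$$\log\ell(w)=\int_{\xi(w)}^1\frac{\omega(x)}{g(x)}\,\frac{dx}x\le\log\frac1{\xi(w)},$$
so $\xi(w)\le1/\ell(w)$. Since $U''=0$ below 1, we conclude that
$$z^2U''(z)\le g(1/z)\qquad\text{for all }z\ne1.\tag{14}$$

*Case $y\ge1$.* By (14), $z^2U''(z)\le g(y/z)$. The derivative $U'$ is locally Lipschitz, so Taylor's formula applies. For either order of $l$ and $y$,
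$$U(y)-U(l)-U'(l)(y-l)=\int_l^y(y-z)U''(z)\,dz\le\int_l^y\frac{(y-z)\,g(y/z)}{z^2}\,dz.$$
The last integrand is $yf'(y/z)/z^2=-\frac d{dz}f(y/z)$, so the integral equals $f(y/l)$.

*Case $y<1$.* If $l\le1$, the left side of (5) is zero. If $l=\ell(w)>1$, it equals $w(1-y/l)-\psi(w)$. This is at most $f(y/l)$ by the definition of $\psi$. ∎

### Proof of Theorem 3

**(i)** Fix $\theta\ge0$ and $w>0$, and set
$$\alpha=\frac{w\,\ell(\theta)}{\ell(w)},\qquad\beta=w-\psi(w)=\int_0^w\xi(v)\,dv,\qquad H(y)=\frac{U(\ell(\theta)y)}\alpha.$$
Use the constant prices $\lambda=\beta/\alpha$ and $\mu=M/\alpha$.

The function $U$ is nonnegative and lies above its tangent at $\ell(w)$. Hence $H(y)\ge[y-\lambda]_+$. Also, by (5),
$$H(lx)-H(l)-lH'(l)(x-1)\le f(x)/\alpha.\tag{15}$$

Define $S(h)=0$ for $|h|=T$, and $S(h)=\mu I(h)+\max_a\{\lambda\rho(ha)+S(ha)\}$ otherwise. We claim that $V_h\le M_tH+S(h)$ for $|h|=t$. This holds at $t=T$. If it holds at $t+1$, then
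$$G_h\le M_tH+S(h)-\mu I(h).$$
Choose $z=M_tlH'(l)$ in Definition 2. Since $M_t/\alpha\le\mu$, inequality (15) proves the claim at $t$.

By (4), $S(\emptyset)\le\lambda Mq+\mu c$. Since $H(1)=\psi(\theta)/\alpha$, it follows that
$$\frac{B_f}M\le\frac{\psi(\theta)+\beta q+c}\alpha.\tag{16}$$

Now take $\theta>0$ and $w=\theta/q$. The substitution $v=\theta/u$ in Definition 3 gives $p(\theta)=q\,\ell(w)/\ell(\theta)$, so $\alpha=\theta/p(\theta)$. The identity $\frac d{du}[u\,\psi(\theta/u)]=-f(\xi(\theta/u))$ gives $c(\theta)=q\psi(w)-\psi(\theta)$. Therefore (16) becomes
$$\frac{B_f}M\le p(\theta)\Big(1+\frac{c-c(\theta)}\theta\Big).$$

Let $\theta^*=\sup\{\theta:c(\theta)\le c\}$. If $\theta^*$ is finite, then $B_f/M\le p(\theta)$ for every $\theta>\theta^*$. Letting $\theta\downarrow\theta^*$ gives $B_f/M\le\Phi_f(q|c)$. If $\theta^*=\infty$, then $\Phi_f(q|c)=1$, and $B_f\le\bar R_f\le M$ suffices.

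**(ii)** Fix $\theta$ with $c(\theta)\le c$, and $\varepsilon\in(0,1)$. Put $x(u)=(1-\varepsilon)\xi(\theta/u)+\varepsilon$. Convexity gives $\int_q^1f(x(u))\,du\le(1-\varepsilon)c<c$.

In the corridor of Section VII-B, let $u_t=(1-1/n)^t$, let $N$ be the first index with $u_N\le q$, and set $x_t=x(u_t)$. Under every plan, the robot survives to time $t$ with probability $u_t$. In particular, the open-loop reward is at most $q$.

With the uniform reference distribution, a crashed state contributes no divergence. In a surviving state, the likelihood ratio is $x_t$ on the blocked lane and $1+(1-x_t)/(n-1)$ on the others. The total informativity is therefore at most
$$\sum_{t<N}\frac{u_t}n\,f(x(u_t))+f\Big(1+\frac1{n-1}\Big)\sum_{t<N}u_t.$$
Since $u_t/n=u_t-u_{t+1}$, the first term is a Riemann sum converging to $\int_q^1f(x(u))\,du$ as $n\to\infty$. The second is $O(1/n)$, because $\sum_tu_t\le n$ and $f(1)=f'(1)=0$. So (4) holds for large $n$.

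The policy $a_t=o_t$ survives with probability $\prod_{t<N}(1-x_t/n)$. Since $N=O(n)$, the logarithm of this probability is
$$-\sum_{t<N}x(u_t)\frac{u_t-u_{t+1}}{u_t}+O(1/n)\ \longrightarrow\ -\int_q^1x(u)\frac{du}u.$$
Letting $\varepsilon\downarrow0$ gives success probabilities approaching $p(\theta)$. Taking the supremum over $\theta$ proves the terminal-reward statement.

For $m_t\equiv1$, pay a surviving robot 1 at every time $N,\dots,T-1$. Condition (4) still holds, and $R^\star/T$ is at least $(T-N)/T$ times the survival probability above. Let $T\to\infty$ for each fixed corridor. ∎

### Proof of Corollary 1

Here $\xi(w)=e^{-w}$ and $\psi(w)=w-1+e^{-w}$, which give (6). We use the classical identity
$$\log\ell(w)=\int_0^w\frac{1-e^{-v}}v\,dv=E_1(w)+\log w+\gamma.$$
In (16), take $\theta=0$ and let $w\to\infty$. Then $\alpha\to e^{-\gamma}$ and $\beta\to1$, which proves the first bound in (7).

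By Theorem 3(ii), any constant that replaces $e^\gamma$ is at least $p(\theta)/(q+c(\theta))$ for all $q$ and all $\theta>0$. As $q\downarrow0$, this ratio tends to $e^{-E_1(\theta)}/(1-e^{-\theta})$. By the same identity, the latter tends to $e^\gamma$ as $\theta\downarrow0$.

Finally, $f(x)\ge(1-x)^2/2$ on $[0,1]$. The Cauchy–Schwarz inequality gives
$$\log\frac{p(\theta)}q=\int_q^1\frac{1-\xi(\theta/u)}u\,du\le\sqrt{2c(\theta)}\,\sqrt{1/q-1}.$$
Thus $\Phi_{\rm KL}(q|c)\le q\exp\sqrt{2c(1-q)/q}$. ∎

### Proof of Proposition 3

By symmetry and convexity, the uniform reference distribution is optimal. The table is therefore $\rho_t=\frac12$ and $I_t=d_f(\frac12+\delta\,\|\,\frac12)$.

For $q\ge\frac12$, consider the binary channel that preserves a 1, and preserves a 0 with probability $2(1-q)$. It maps Bernoulli means $\frac12$ and $\frac12+\delta$ to $q$ and $1-(1-2\delta)(1-q)$. By data processing,
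$$1-\mathbb D_f^{-1}(q|I_t)\le(1-2\delta)(1-q).$$

Let $\Delta_j$ be $j$ minus the value of (2) with $j$ steps remaining. Every first argument of the $f$-inverse in (2) is at least $\frac12$, since $\mathbb D_f^{-1}(q|c)\ge q$. Hence $\Delta_0=0$ and $\Delta_j\le(1-2\delta)(\Delta_{j-1}+\frac12)$, which proves the first assertion.

By (8) and the last inequality in the proof of Corollary 1, every problem conforming to the KL table has $R^\star\le\frac12\sum_je^{\sqrt{2jI}}$. Theorem 2 transfers this bound to $B_{\rm KL}$. The estimates on $I$ follow from Taylor expansion and the bound of KL by $\chi^2$. ∎

### Proof of Proposition 4

Fix $0<\eta<\log2$ and let $p_*=e^{-E_1(\eta)}$. Choose an integer $K\ge2$ with $p_*\log K\ge\log2$, and put $q=\eta/\log K$. By (6), $c(\eta)<\eta$ and $p(\eta)>p_*$. The proof of Theorem 3(ii) thus provides a corridor with total open-loop mutual information at most $\eta$, open-loop survival probability at most $q$, and closed-loop survival probability at least $p_*$.

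Remove its reward. At time $N$, add to its state a fresh uniform symbol from a set of size $K$. The sensor shows this symbol if the robot has survived, and an independent uniform symbol otherwise. The mutual information at time $N$ is then $\Pr(\text{survival})\log K$. This is at most $\eta$ under every plan, and at least $\log2$ when the robot follows the sensor.

Run this system independently alongside the target problem, with paired actions and observations. Take $T>N$ large and $\delta=T^{-3/4}$. Every plan earns $T/2$ and has total mutual information at most $2\eta+4T^{-1/2}$. By (7),
$$B_{\rm KL}\le\frac T2\exp\sqrt{4\eta+8T^{-1/2}}.$$

Adding an observation cannot decrease any $f$-informativity. Proposition 3 and the monotonicity of (2) therefore give $\bar R_f\ge T-T^{3/4}/4$, where an infinite informativity is read as giving $f$-inverse 1. Taking $\eta$ small and then $T$ large proves the stated inequalities.

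Finally, a policy that points optimally and follows the corridor sensor is optimal, so $\bar I\ge\log2$. A plan that always points left has $J=0$ with probability $\frac12$. For this plan, $-\log\mathbb E_he^{-\beta J}\le\log2$ for every $\beta$. The right side of (9) is therefore at most zero. ∎
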